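\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\len}{length}

\title{RSRD: Regression Discontinuity Inference\\ Without Smoothness When the Score Is Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for regression discontinuity designs rest on smoothness assumptions that the data cannot verify. We show that these assumptions can be dropped when the running variable is a score with random coefficients, for example coefficients estimated on a training sample. This holds even though a single draw of finitely many coefficients determines every unit's treatment. Under a linear treatment effect, we construct an interval with finite-sample coverage for every configuration of baseline outcomes. If the score combines $d$ continuous features, the optimal length is of order $n^{-(d-1)/(2d)}$; we prove matching upper and lower bounds for every $d\ge2$. Seven features thus give the rate $n^{-3/7}$ that existing methods obtain by assuming three derivatives, and eight give a faster one. With polynomially many features, which may be binary, the length is of order $n^{-1/2}$. Extensions allow arbitrary treatment effects and an unknown mean for the coefficients.
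\end{abstract}

\section{Introduction}

Inference in regression discontinuity designs (RDDs) is usually justified by smoothness of the conditional response functions \citep{HTV,CCT,AK}. Two derivatives give intervals of length $n^{-2/5}$, and three give $n^{-3/7}$. The analyst has to take this smoothness on trust. Continuity alone admits no useful test \citep{Kamat}, and a uniformly valid interval cannot learn the degree of smoothness from the data \citep{Low,AK}.

\citet{GIW} assume three derivatives and a treatment effect that is linear in the running variable. Their partially linear regression discontinuity (PLRD) intervals are short and cover well in simulations calibrated to twelve applications. They suggest that real applications tend to be smooth, and note that their evaluation presumes the data are not adversarial in the sense of \citet{Low}. This raises two questions. Where would such smoothness come from? And can its benefits be guaranteed by facts about how treatment was assigned, even if the outcomes are adversarial?

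We answer both questions for designs in which the running variable is a score that combines several features, with coefficients that are at least slightly random. Proxy means tests are fitted on a household survey and then applied to a much larger population. Credit and clinical risk scores are fitted on training samples, often with randomized algorithms. In each case a different score could have been drawn. The resulting design is still sharp, and the amount of randomness does not grow with $n$, so it resembles an experiment with a single cluster. Nevertheless it supports precise inference.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Score & Assumed smoothness & Interval length & Source\\
\midrule
fixed & two derivatives & $n^{-2/5}$ & \citet{AK}\\
fixed & three derivatives & $n^{-3/7}$ & \citet{GIW}\\
\midrule
random, one feature & none & no polynomial rate & Theorem~\ref{thm:lower}\\
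random, $d\ge2$ features & none & $n^{-(d-1)/(2d)}$, optimal & Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:het}\\
random, $n^{\epsilon}$ features & none & $n^{-1/2}$ & Theorem~\ref{thm:many}\\
\bottomrule
\end{tabular}
\caption{Order of the interval length. In the last three rows the standard deviation of the score across draws is held fixed as $n$ grows.}
\label{tab:rates}
\end{table}

Our main contribution is a method, random-score regression discontinuity (RSRD) inference, together with a proof that its length has the optimal order. Table~\ref{tab:rates} summarizes the rates. The method has finite-sample coverage for all baseline outcomes and involves no curvature bound. Its length guarantee needs only second moments: outcomes may depend on the features in an arbitrarily discontinuous way, and on each other. In terms of rates, \emph{each feature after the first is worth exactly half a derivative}.

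The mechanism is as follows. Treatments of different units are strongly correlated across draws of the score. However, that correlation is carried by the part of treatment that varies slowly with the running variable. Once low-degree polynomials are removed, what remains is nearly uncorrelated across units, unless their features almost coincide. A related argument gives a reason for real designs to look smooth. For almost every index of nine or more continuous traits, the three derivatives assumed by PLRD exist automatically (Theorem~\ref{thm:generic}).

These results come with three qualifications. First, they replace an assumption on outcomes by an assumption on the design. As in any randomization inference, finite-sample coverage averages over the assignment, here the draw of the score. Second, if the score varies by $\delta$ across draws, then the effective sample size is $n\delta$, so precisely estimated scores give longer intervals. Third, our results concern coverage and rates. The constants in the length bounds depend on $d$ and are not optimized, and we report no simulations.

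\section{The RSRD Estimator}

Unit $i=1,\dots,n$ has features $U_i$ and baseline potential outcome $Y_i(0)$. We call $(U_i,Y_i(0))_{i\le n}$ the \emph{population} and write $\bU=(U_1,\dots,U_n)$. A score function $s$ determines the running variable $X_i=s(U_i)$ and the treatment $W_i=\ind{X_i\ge0}$; the cutoff is absorbed into $s$. The analyst observes $s$, the features and the realized outcomes $Y_i$. Throughout, $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:random}
The analyst has placebo scores $s_1,\dots,s_R$ such that $(s_0,s_1,\dots,s_R)$, with $s_0=s$, is exchangeable and independent of the population.
\end{assumption}

\begin{assumption}\label{as:linear}
For some $\tau,\beta\in\R$, we have $Y_i=Y_i(0)+W_i(\tau+\beta X_i)$ for all $i$.
\end{assumption}

Assumption~\ref{as:random} holds if the placebo scores come from rerunning the fitting procedure with fresh seeds or fresh training samples. It includes an exclusion restriction: features and baseline outcomes do not respond to the score that was drawn. Assumption~\ref{as:linear} is a unit-level version of the partial linearity condition of \citet{GIW}, and $\tau$ is the effect at the cutoff. Section~\ref{sec:ext} removes Assumption~\ref{as:linear} and shows how to build placebo scores from a covariance matrix alone.

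Given a level $\alpha$ and $R\ge1/\alpha-1$, the method has three steps.
\begin{enumerate}
\item For $r=0,\dots,R$, compute $X_i^{(r)}=s_r(U_i)$, $W_i^{(r)}=\ind{X_i^{(r)}\ge0}$ and the regressors $D_i^{(r)}=W_i^{(r)}(1,X_i^{(r)})^\top$. Compute instruments $H_i^{(r)}\in\R^2$ from $(s_r,\bU)$, using the same recipe for each $r$.
\item Run a single instrumental variables regression of $Y_i$ on $(D_i^{(0)},\dots,D_i^{(R)})$, without intercept, using the instruments $(H_i^{(0)},\dots,H_i^{(R)})$. Let $\hat\tau_r$ be the coefficient on $W_i^{(r)}$.
\item Report $\I_\alpha=[\hat\tau_0-\hat q,\ \hat\tau_0+\hat q]$, where $\hat q$ is the $\lceil(1-\alpha)(R+1)\rceil$-th smallest of $|\hat\tau_1|,\dots,|\hat\tau_R|$. If the regression is singular, report $\R$.
\end{enumerate}
The \emph{constant-effect version} assumes $\beta=0$ and drops the second coordinates of $D_i^{(r)}$ and $H_i^{(r)}$.

\begin{theorem}\label{thm:valid}
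Under Assumptions~\ref{as:random} and~\ref{as:linear}, for every $n$, every choice of instruments and every fixed population,
\[
\P(\tau\in\I_\alpha)\ge1-\alpha .
\]
If almost surely the regression is nonsingular and $|\hat\tau_0-\tau|,|\hat\tau_1|,\dots,|\hat\tau_R|$ are distinct, the coverage equals $\lceil(1-\alpha)(R+1)\rceil/(R+1)$.
\end{theorem}

Coverage follows from symmetry. The substantive question is whether any instruments make the interval short for all baseline outcomes. We first study this for linear scores in a fixed dimension. Here and below, $A\ge1$ is a constant.

\begin{assumption}\label{as:design}
The $U_i$ are IID with a density that is at most $A$ and is supported in the unit ball of $\R^d$. The scores are IID and independent of the population, with
\[
s(u)=w^\top u-c+\delta\,Z^\top\binom{1}{u}.
\]
Here $|w|\ge1/A$, $c\in\R$, $0<\delta\le1$, and the density of $Z\in\R^{d+1}$ is at most $A$ times the standard Gaussian density.
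\end{assumption}

The feature density need not be continuous. At most of order $n\delta$ units have an appreciable chance of falling on either side of the cutoff. We write
\begin{equation}\label{eq:scales}
N=n\delta,\qquad b=N^{-1/d},\qquad h=\delta b,\qquad M=nh=N^{(d-1)/d},
\end{equation}
and always assume $N\ge1$.

Define $\psi:\R\to\R^2$ as follows. It vanishes outside $[-1,1]$ and equals $(1,x)^\top$ on $[0,1]$. On $[-1,0)$, each coordinate is the unique polynomial of degree at most $d$ for which
\begin{equation}\label{eq:moments}
\int\psi(x)\,x^j\,dx=0,\qquad j=0,\dots,d .
\end{equation}
The \emph{local instruments} are $H_i^{(r)}=\psi(X_i^{(r)}/h)$.

A random score may place the cutoff where there are no data, and a length bound must allow for this. Let $\pi_\kappa$ be the probability, over $s$, that the density of $s(U_1)$ given $s$ fails to be at least $\kappa$ almost everywhere on $[0,h]$. For example, suppose the feature density is at least $1/A$ on the ball, $|w|=1$, $|c|\le1/2$ and $h\le1/8$. Then $\pi_\kappa\le\P(|Z|>1/(8\delta))$ for some $\kappa=\kappa(A,d)>0$, which is exponentially small in $1/\delta^2$.

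\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:random}--\ref{as:design} hold, with $\E[Y_i(0)^2\mid\bU]\le\sigma^2$ for all $i$. Let $d\ge4$, or $d\ge2$ for the constant-effect version. For all $\eta,\kappa>0$ there is $C=C(\eta,\kappa,A,d,R)$ such that, whenever $n\delta\ge C$, the local instruments give
\[
\P\Big(\len(\I_\alpha)\le C\sigma\,(n\delta)^{-\frac{d-1}{2d}}\Big)\ge1-\eta-(R+1)\pi_\kappa .
\]
\end{theorem}

The method does not use $\sigma$. For $d\in\{2,3\}$ and $\beta\ne0$, Theorem~\ref{thm:het} below attains the same rate when outcomes are bounded. No method can improve on it, even with bounded IID outcomes, a constant effect and full knowledge of the design.

\begin{theorem}\label{thm:lower}
Fix distributions for the features and the score that satisfy Assumption~\ref{as:design}, with $d\ge2$. Let $\mathcal M$ be the set of models in which the $(U_i,Y_i(0))$ are IID, $|Y_i(0)|\le1$ and $Y_i=Y_i(0)+\tau W_i$. Let $\widetilde\I$ be any interval, possibly randomized, that is computed from $s$ and $(U_i,Y_i)_{i\le n}$ and has coverage at least $1-\alpha$ throughout $\mathcal M$. For every $\eta>0$ there is $C=C(\eta,A,d)$ such that, under some model in $\mathcal M$,
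\[
\P\Big(\len(\widetilde\I)\ge C^{-1}(n\delta)^{-\frac{d-1}{2d}}\Big)\ge1-2\alpha-\eta .
\]
For $d=1$ the same holds with $(1+\log(n\delta))^{-3/2}$ in place of the power of $n\delta$.
\end{theorem}

With a fixed score, $k$ derivatives give the rate $n^{-k/(2k+1)}$. Our exponent corresponds to $k=(d-1)/2$. If the coefficients are estimated from $n_0$ training observations, then $\delta$ is of order $n_0^{-1/2}$, and the length bound tends to zero as soon as $n/\sqrt{n_0}\to\infty$.

\subsection{Many features and discrete running variables}

Many scores are built from a long list of binary indicators. The next result places no distributional condition on the features, which we now treat as fixed.

Suppose that $(X_1,\dots,X_n)$ is jointly Gaussian across draws of the score, with means $m_i$, standard deviations $\nu_i$ and correlations $\rho_{ij}$. This covers Gaussian coefficients on any linear or nonlinear transformations of the features. Let $J$ be a set of units with $|m_i|\le A\delta$ and $\delta/A\le\nu_i\le A\delta$.

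For $i\in J$, project the function $x\mapsto\ind{x\ge0}(1,x/\delta)^\top$ onto the polynomials of degree at most $k$ in $L^2(\normal(m_i,\nu_i^2))$. Let $H_i^{(r)}$ be the residual, evaluated at $X_i^{(r)}$. For $i\notin J$, set $H_i^{(r)}=0$.

\begin{theorem}\label{thm:many}
Let Assumptions~\ref{as:random} and~\ref{as:linear} hold with IID Gaussian scores as above, and let $\E[Y_i(0)^2]\le\sigma^2$ for all $i$. Suppose that
\begin{equation}\label{eq:coherence}
\sum_{i,j\in J}|\rho_{ij}|^{k+1}\le A|J| .
\end{equation}
For every $\eta>0$ there is $C=C(\eta,A,k,R)$ such that, whenever $|J|\ge C$,
\[
\P\big(\len(\I_\alpha)\le C\sigma|J|^{-1/2}\big)\ge1-\eta .
\]
\end{theorem}

As an example, draw the $U_i$ independently and uniformly from $\{-1,1\}^p$, where $p\ge n^\epsilon$. Let $s(u)=\theta^\top u-c$ with $\theta\sim\normal(w,\delta^2I/p)$, where $|w|=1$ and $c,\delta$ are fixed. Then $\rho_{ij}=U_i^\top U_j/p$. By Hoeffding's inequality, $\max_{i\ne j}|\rho_{ij}|\le\sqrt{6\log(n)/p}$ with probability at least $1-1/n$. Hence \eqref{eq:coherence} holds for large $n$ if $k+1>2/\epsilon$ and $A\ge2$. Since $\P(|w^\top U_i|\le2)\ge3/4$, we can take $|J|\ge n/2$ with probability tending to one. Root-$n$ inference is therefore possible in a sharp RDD with arbitrary baseline outcomes, using only $n^\epsilon$ random coefficients.

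\section{Relationship to Existing Methods}

Bias-corrected intervals \citep{CCT}, bias-aware intervals \citep{AK,IW} and PLRD all hold the score fixed and restrict the response functions. \citet{NY} study treatments assigned by general algorithms, and likewise combine a fixed algorithm with regularity of conditional means. Our results do not contradict the impossibility theorems cited above, because the least favorable response functions in those theorems are built around a known boundary. Under Assumption~\ref{as:random}, outcomes may be adversarial but cannot depend on the realized score.

Several approaches already derive inference from randomness in an RDD. Local randomization \citep{CFT} posits an experiment inside a window. \citet{EIWW} dispense with assumed smoothness by using noise of known distribution in each unit's running variable. Both use randomness whose dimension grows with the number of units. \citet{GJ} treat the location of a policy kink as random and compare the estimate with placebo locations. A random cutoff corresponds to our case $d=1$. There, Theorem~\ref{thm:lower} shows that no polynomial rate is available without restrictions on outcomes.

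The closest work is that of \citet{BH}, who study treatments given by a known formula in random shocks and fixed exposures. Their randomization tests would be exact here too, so the principle behind Theorem~\ref{thm:valid} is not new. Their consistency theory uses recentered instruments that are weakly dependent across units, typically because there are many shocks. \citet{BHM} choose recentered instruments by a minimax criterion in spillover experiments. With finitely many shocks, recentering the treatment is not enough: the average of $(W_i-\P(W_i=1\mid U_i))Y_i(0)$ generally converges to a nondegenerate function of the coefficients. To our knowledge, it has not been shown before that finitely many random coefficients allow uniformly consistent inference on a threshold-assigned treatment, nor has the optimal rate been determined.

We borrow several tools. The rank argument in Theorem~\ref{thm:valid} is that of conformal prediction \citep{VGS}. Treating real and placebo regressors symmetrically to remove nuisance parameters is related to \citet{LB} and \citet{Guan}. That integration over hyperplanes gains $(d-1)/2$ derivatives on average is classical \citep{Natterer,Mattila}, and \citet{HL} show that regressions on most projections of high-dimensional data are nearly linear. The exponent $(d-1)/(2d)$ also governs the discrepancy of half-spaces \citep{Alexander,Matousek}. The multiscale prior in our lower bound resembles the hierarchical noise used for private half-space counting \citep{MN}.

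\section{Formal Results}

The main technical statement behind Theorem~\ref{thm:upper} is that the local instruments are nearly uncorrelated across units. Under Assumption~\ref{as:design}, put $t_i=(w^\top U_i-c)/\delta$ and $\omega_i=1+|t_i|$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\E_{Z\sim\normal(0,I)}\big[\psi(X_i/h)^\top\psi(X_j/h)\,\big|\,\bU\big].
\end{equation}

\begin{proposition}\label{prop:decor}
Under Assumption~\ref{as:design}, there is $C=C(A,d)$ such that
\begin{equation}\label{eq:sumGamma}
\E\sum_{i,j}|\Gamma_{ij}|\,\omega_i\omega_j\le CM .
\end{equation}
Moreover, if $(\bU,f_1,\dots,f_n)$ is independent of $s$ and $\E[f_i^2\mid\bU]\le\omega_i^2$ for all $i$, then
\begin{equation}\label{eq:second}
\E\Big|\sum_i\psi(X_i/h)f_i\Big|^2\le CM .
\end{equation}
\end{proposition}

About $M$ units lie within $h$ of the cutoff. Thus \eqref{eq:second} is the bound one would get if the $f_i$ were independent mean-zero noise, although it holds for arbitrary $f_i$. The bandwidth in \eqref{eq:scales} is chosen so that each unit is appreciably correlated with a bounded number of others on average.

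The same geometry has a consequence for conventional analyses, which condition on the score and use only $(X_i,Y_i)$. Let $K$ be the polynomial of degree $d$ on $[0,1]$ with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le d$, extended by zero. This is the equivalent kernel of a local polynomial regression at a boundary. With $h_n=2^{-\lfloor\log_2(n)/d\rfloor}$ and $K_i^\pm=K(\pm X_i/h_n)$, set
\[
\hat\mu_\pm=\frac{\sum_iK_i^\pm Y_i}{\sum_iK_i^\pm},\qquad
\widehat{\rm se}^{\,2}=\sum_{\pm}\frac{\sum_i(K_i^\pm)^2(Y_i-\hat\mu_\pm)^2}{(\sum_iK_i^\pm)^2}.
\]

\begin{theorem}\label{thm:generic}
Let $(U_i,Y_i(0),Y_i(1))$ be IID, where $U_i$ has a square-integrable density on $\R^d$ and $d\ge2$. Suppose the potential outcomes are bounded, and their conditional variances given $U_i$ are bounded away from zero. For a unit vector $w$ and a cutoff $c$, let $X_i=w^\top U_i-c$ and $Y_i=Y_i(W_i)$. Then for almost every $(w,c)$ such that $w^\top U_i$ has positive density at $c$,
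\[
\frac{\hat\mu_+-\hat\mu_--\E[Y_i(1)-Y_i(0)\mid w^\top U_i=c]}{\widehat{\rm se}}\xrightarrow{d}\normal(0,1),
\qquad \widehat{\rm se}=O_p\big(n^{-\frac{d-1}{2d}}\big).
\]
If $d\ge9$, then for almost every $w$ the density of $w^\top U_i$ has a $C^3$ version, and both conditional response functions have $C^3$ versions on the set where that density is positive.
\end{theorem}

This is a pointwise guarantee of the type given for PLRD. It requires neither smoothness nor partial linearity, and its rate is faster than $n^{-3/7}$ when $d\ge8$. The traits $U_i$ may be unobserved. The last statement of the theorem is a direct application of the classical projection estimate.

\section{Extensions}\label{sec:ext}

Partial linearity is what lets RSRD attain exact coverage without any bound on the outcomes. If a bound is known, a more conservative interval allows arbitrary effects. Write $Y_i=Y_i(0)+W_i\tau_i$, with no restriction on the $\tau_i$. Let $\tau_h$ be the intercept of the least-squares regression of $\tau_i$ on $X_i$ among units with $0\le X_i\le h$. Under Assumption~\ref{as:linear}, $\tau_h=\tau$. With $e_1=(1,0)^\top$, define
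\[
G=\sum_{0\le X_i\le h}\binom{1}{X_i/h}\binom{1}{X_i/h}^{\!\top},\qquad V=A\sum_{i,j}|\Gamma_{ij}|,
\]
\[
\I_\alpha^{\rm het}=e_1^\top G^{-1}\sum_i\psi(X_i/h)Y_i\ \pm\ |G^{-1}e_1|\sqrt{V/\alpha}.
\]
If $G$ is singular we report $\R$, which counts as covering. The quantity $V$ can be computed from the features and $(w,c,\delta,A)$.

\begin{theorem}\label{thm:het}
Let Assumption~\ref{as:design} hold with $d\ge2$, and let $|Y_i(0)|\le1$ for all $i$. Then $\P(\tau_h\in\I_\alpha^{\rm het})\ge1-\alpha$ for every $n$, conditionally on the population. For all $\eta,\kappa>0$ there is $C=C(\eta,\kappa,A,d,\alpha)$ such that, whenever $n\delta\ge C$, the length is at most $C(n\delta)^{-(d-1)/(2d)}$ with probability at least $1-\eta-\pi_\kappa$.
\end{theorem}

Dropping the second coordinates gives the same result for the average of $\tau_i$ among units with $0\le X_i\le h$.

Next, an analyst may know the covariance matrix of the coefficients but not their mean. Let $s(u)=\theta^\top\phi(u)$ for a known map $\phi$ into $\R^p$. Suppose $\theta\sim\normal(\theta^*,\Sigma)$ is independent of the population, where $\Sigma$ is known and positive definite and $\theta^*$ is unknown. Fix $a>0$, draw independent standard Gaussian vectors $\xi_0,\dots,\xi_R$, and set
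\[
\theta^\dagger=\theta-a\Sigma^{1/2}\xi_0,\qquad \theta_r=\theta^\dagger+a\Sigma^{1/2}\xi_r\quad(r=0,\dots,R).
\]
Then $\theta_0=\theta$, and we use $\theta_1,\dots,\theta_R$ for the placebo scores. Stepping back to a common starting point follows \citet{BC}; see \citet{BJ} for approximate exchangeability in testing.

\begin{proposition}\label{prop:hub}
The law of $(\theta^\dagger,\theta_0,\dots,\theta_R)$ is within total variation distance $a\sqrt{p/(2\pi)}$ of the law under which $\theta^\dagger\sim\normal(\theta^*,\Sigma)$ and, given $\theta^\dagger$, the $\theta_r$ are IID $\normal(\theta^\dagger,a^2\Sigma)$. Hence, under Assumption~\ref{as:linear}, for every $\theta^*$ and every population,
\[
\P(\tau\in\I_\alpha)\ge1-\alpha-a\sqrt{p/(2\pi)} .
\]
\end{proposition}

The length bounds transfer with the same additive error. For instance, let $\phi(u)=(1,u^\top)^\top$ and let $\Sigma$ have bounded condition number. Under the second law, given $\theta^\dagger$, the scores satisfy Assumption~\ref{as:design} with $\delta=a\lambda_{\max}(\Sigma)^{1/2}$, provided that $\delta\le1$ and the slope of $\theta^\dagger$ has norm at least $1/A$. For fixed $d$ and $a$, an unknown mean therefore costs only a constant factor. If the law of $\theta$ is only within total variation distance $\epsilon$ of the Gaussian, the probability bounds worsen by $\epsilon$.

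\appendix

\section{Proofs of the Main Results}

Constants $C$ may change from line to line and depend only on the quantities listed in the statement being proved. Let $\mathbf G$ be the matrix with blocks
\[
G_{rr'}=\sum_iH_i^{(r)}D_i^{(r')\top},\qquad 0\le r,r'\le R,
\]
and let $\mathbf S$ stack the vectors $S_r=\sum_iH_i^{(r)}Y_i(0)$. Under Assumption~\ref{as:linear}, if $\mathbf G$ is invertible, the estimated coefficient vector is
\begin{equation}\label{eq:error}
(\tau,\beta,0,\dots,0)^\top+\mathbf G^{-1}\mathbf S .
\end{equation}
Rescaling the second coordinate of every $D_i^{(r)}$ by a positive constant does not change any $\hat\tau_r$.

\subsection{Proof of Theorem~\ref{thm:valid}}

Fix the population. Let $E_r$ be the first coordinate of block $r$ of $\mathbf G^{-1}\mathbf S$, and set all $E_r=0$ if $\mathbf G$ is singular. Permuting the scores permutes the block rows and block columns of $\mathbf G$, and the blocks of $\mathbf S$, in the same way. So $(E_0,\dots,E_R)$ is exchangeable.

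When $\mathbf G$ is invertible, \eqref{eq:error} gives $E_0=\hat\tau_0-\tau$ and $E_r=\hat\tau_r$ for $r\ge1$. Let $j=\lceil(1-\alpha)(R+1)\rceil\le R$. The interval covers $\tau$ exactly when $|E_0|$ is at most the $j$-th smallest of $|E_0|,\dots,|E_R|$. At least $j$ of the $R+1$ indices have this property, and exactly $j$ do when there are no ties. Both claims follow by exchangeability. \qed

\subsection{Proof of Proposition~\ref{prop:decor}}

Let $v_i=(1,U_i^\top)^\top$, so that $1\le|v_i|^2\le2$. Let $\xi_i=X_i/\delta=t_i+v_i^\top Z$, so that $X_i/h=\xi_i/b$. Recall that $b\le1$. For a pair $(i,j)$ put
\[
\lambda=\frac{v_i^\top v_j}{|v_j|^2},\qquad \Delta_{ij}=\big((t_i-\lambda t_j)^2+|v_i-\lambda v_j|^2\big)^{1/2},
\]
and note that $|\lambda|\le\sqrt2$.

\emph{Step 1: decay of $\Gamma_{ij}$.} Condition on $\bU$ and take $Z$ standard Gaussian. The density of $\xi_j$ on $[-1,1]$ is at most $C\omega_j^{-5}$, so $\P(|\xi_j|\le b)\le Cb\,\omega_j^{-5}$.

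Given $\xi_j=x$, the variable $\xi_i$ is Gaussian with mean $\mu=t_i-\lambda t_j+\lambda x$ and standard deviation $\nu=|v_i-\lambda v_j|$. If $|x|\le b$, then $\sqrt{\mu^2+\nu^2}\ge\Delta_{ij}-\sqrt2\,b$. Since $\psi(\xi_j/b)$ is bounded and vanishes unless $|\xi_j|\le b$, Lemma~\ref{lem:gauss} applied to $\xi_i/b$ gives
\begin{equation}\label{eq:decay}
|\Gamma_{ij}|\le Cb\,\omega_j^{-5}\,(1+\Delta_{ij}/b)^{-d-2}.
\end{equation}
This includes $i=j$, where $\Delta_{ij}=0$.

\emph{Step 2: few pairs are close.} The first coordinate of $v_i-\lambda v_j$ is $1-\lambda$, so $|1-\lambda|\le\Delta_{ij}$. By the triangle inequality,
\begin{equation}\label{eq:close}
|U_i-U_j|\le2\Delta_{ij},\qquad |t_i-t_j|\le\omega_j\Delta_{ij},\qquad \omega_i\le\omega_j(1+\Delta_{ij}/b).
\end{equation}
Thus $\Delta_{ij}\le x$ confines $U_i$ to the intersection of a ball of radius $2x$ and a slab of width $2\delta\omega_jx/|w|$, both determined by $U_j$. For $i\ne j$ and all $x>0$, it follows that
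\[
\P(\Delta_{ij}\le x\mid U_j)\le C\delta\omega_jx^d .
\]
Splitting the range of $\Delta_{ij}/b$ dyadically, we get
\begin{equation}\label{eq:dyadic}
\E\big[(1+\Delta_{ij}/b)^{-d-1}\mid U_j\big]\le C\delta\omega_jb^d\Big(1+\sum_{l\ge0}2^{-l(d+1)}2^{(l+1)d}\Big)\le C\delta\omega_jb^d .
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:decay} and \eqref{eq:close},
\[
|\Gamma_{ij}|\,\omega_i\omega_j\le Cb\,\omega_j^{-3}(1+\Delta_{ij}/b)^{-d-1}.
\]
The density of $t_j$ is at most $C\delta$, so $\E\omega_j^{-2}\le C\delta$. Each diagonal term therefore has expectation at most $C\delta b$. By \eqref{eq:dyadic}, each off-diagonal term has expectation at most $C\delta^2b^{d+1}$. The total is at most $C(Nb+N^2b^{d+1})=2CM$, because $Nb^d=1$. This proves \eqref{eq:sumGamma}.

For \eqref{eq:second}, condition on $(\bU,f_1,\dots,f_n)$. The squared norm is a nonnegative function of $Z$, so its expectation is at most $A$ times its expectation under the standard Gaussian law. That is, it is at most $A\sum_{i,j}\Gamma_{ij}f_if_j$. Now use $|\E[f_if_j\mid\bU]|\le\omega_i\omega_j$ and \eqref{eq:sumGamma}. \qed

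\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale the regressors to $D_i^{(r)}=W_i^{(r)}(1,X_i^{(r)}/h)^\top$. We verify the conditions of Lemma~\ref{lem:iv}.

\emph{Diagonal blocks.} By the definition of $\psi$, the block $G_{rr}$ is the sum of the matrices $(1,x)^\top(1,x)$ over the points $x=X_i^{(r)}/h$ that lie in $[0,1]$. Outside an event of probability at most $\pi_\kappa$, the density of $X_i^{(r)}$ given $s_r$ is at least $\kappa$ on $[0,h]$. Given such an $s_r$, the numbers of points in $[0,1/3]$ and in $[2/3,1]$ are binomial with means at least $\kappa M/3$. By Chebyshev's inequality, both are at least $\kappa M/6$ with probability at least $1-24/(\kappa M)$.

A pair of points, one from each interval, contributes a matrix with determinant at least $1/9$ and trace at most $4$. Its smallest eigenvalue is therefore at least $1/36$. Hence
\begin{equation}\label{eq:gram}
\P\big(\lambda_{\min}(G_{rr})<\kappa M/216\big)\le\pi_\kappa+24/(\kappa M).
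\end{equation}

\emph{Other terms.} Let $r'\ne r$. The score $s_r$ is independent of the population and of $s_{r'}$. Also,
\[
\E[(X_i^{(r')}/\delta)^2\mid\bU]\le A(t_i^2+2)\le2A\omega_i^2 .
\]
Apply \eqref{eq:second} to $s_r$, with $f_i$ proportional to $Y_i(0)$, to $W_i^{(r')}$ and to $W_i^{(r')}X_i^{(r')}/\delta$ in turn. By Markov's inequality, with probability at least $1-\eta/2$ the following hold for all $r\ne r'$. We have $|S_r|\le C\sigma\sqrt M$, the first column of $G_{rr'}$ has norm at most $C\sqrt M$, and its second column has norm at most
\[
C\sqrt M/b=CM\,N^{-(d-3)/(2d)} .
\]
For $d\ge4$ both column bounds are $o(M)$ as $N\to\infty$. In the constant-effect version only the first column is present, and $d\ge2$ suffices.

For large $N$, Lemma~\ref{lem:iv} thus applies with $m=\kappa M/216$, with probability at least $1-\eta-(R+1)\pi_\kappa$. It gives $\len(\I_\alpha)\le C\sigma M^{-1/2}$. \qed

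\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a prior on baseline outcomes that does not depend on the score, yet can hide a small jump along whichever hyperplane is drawn.

\emph{Step 1: the prior.} Rotate so that $w$ points along the first axis. Use the coordinates $(t,u_2,\dots,u_d)$, where $t=(w^\top u-c)/\delta$. In these coordinates the feature density is at most $A^2\delta$. Choose an integer $T=T(\eta,A,d)$ such that $\mathcal E=\{\sqrt2\,|Z|<T\}$ has probability at least $1-\eta/2$.

Let $B=[-T,T)\times[-1,1)^{d-1}$. For $0\le l\le L=\lfloor\log_2(N)/d\rfloor$, let $\mathcal Q_l$ be the partition of $B$ into half-open dyadic cubes of side $2^{-l}$. Choose weights
\[
a_l=\tfrac13(1-2^{-1/4})\,2^{-(L-l)/4}\quad\text{if }d\ge2,\qquad a_l=\frac1{3(L+1)}\quad\text{if }d=1,
\]
so that $\sum_la_l\le1/3$. Let $\zeta_Q$ and $\varepsilon_i$ be independent with density $g(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For $0\le\tau\le1/3$, set
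\[
Y_i(0)=\sum_{l=0}^L\sum_{Q\in\mathcal Q_l}a_l\zeta_Q\ind{U_i\in Q}+\frac{\varepsilon_i}3-\tau\ind{t_i\ge0}.
\]
For each fixed $\zeta$, this baseline with effect $\tau$ is a model in $\mathcal M$. Let $P_\tau$ be the law of the data after averaging over $\zeta$. The interval $\widetilde\I$ covers $\tau$ with $P_\tau$-probability at least $1-\alpha$. The observed outcomes are
\begin{equation}\label{eq:obs}
Y_i=\sum_{l,Q}a_l\zeta_Q\ind{U_i\in Q}+\frac{\varepsilon_i}3+\tau F(U_i),\qquad F=\ind{s\ge0}-\ind{t\ge0}.
\end{equation}

\emph{Step 2: expanding $F$.} Fix a score in $\mathcal E$ with nonzero slope; the slope is nonzero almost surely. Since $|X_i/\delta-t_i|\le\sqrt2\,|Z|<T$, almost surely $F(U_i)=0$ unless $U_i\in B$.

Call a cube \emph{cut} if it meets the hyperplane $\{s=0\}$. The function $F$ is constant on every uncut cube, because $\ind{t\ge0}$ is constant on every dyadic cube. At most $C2^{l(d-1)}$ cubes of $\mathcal Q_l$ are cut. Indeed, along the coordinate in which $s$ has the largest absolute coefficient, each column of cubes contains at most $d+1$ cut cubes.

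On each $Q\in\mathcal Q_l$, let $F_l$ equal the value of $F$ at the center of $Q$. Set $F_l=0$ outside $B$, and $F_{-1}=0$. Then
\[
F=\sum_{l=0}^L(F_l-F_{l-1})+(F-F_L).
\]
On $Q\in\mathcal Q_l$, the difference $F_l-F_{l-1}$ is a constant $f_Q$ with $|f_Q|\le2$. For $l\ge1$ it vanishes unless the parent of $Q$ is cut. Hence $\sum_{Q\in\mathcal Q_l}f_Q^2\le C2^{l(d-1)}$ for every $l\ge0$.

Likewise, $(F-F_L)(U_i)$ vanishes unless $U_i$ lies in a cut cube of $\mathcal Q_L$. That has probability at most $C2^{L(d-1)}\cdot\delta2^{-Ld}=C\delta2^{-L}$.

\emph{Step 3: comparing $P_\tau$ with $P_0$.} Given $(s,\bU)$, adding $\tau F(U_i)$ in \eqref{eq:obs} is the same as shifting each $\zeta_Q$ by $\tau f_Q/a_l$ and each $\varepsilon_i$ by $3\tau(F-F_L)(U_i)$. Let $z$ be the vector of these shifts. By Step 2, on $\mathcal E$,
\[
\E[|z|^2\mid s]\le C\tau^2\Big(\sum_{l=0}^L\frac{2^{l(d-1)}}{a_l^2}+N2^{-L}\Big)\le C\tau^2\Lambda,
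\]
where $\Lambda=N^{(d-1)/d}$ if $d\ge2$, and $\Lambda=(1+\log N)^3$ if $d=1$.

The function $\sqrt g$ is absolutely continuous on $\R$ with $\int((\sqrt g)')^2=\pi^2/4$. Therefore
\[
\int\big(\sqrt{g(x-y)}-\sqrt{g(x)}\big)^2dx\le\pi^2y^2/4 .
\]
Squared Hellinger distance, in this normalization, is subadditive over products and dominates squared total variation distance. So the conditional laws of the outcomes under $P_0$ and $P_\tau$ differ by at most $\pi|z|/2$ in total variation. The law of $(s,\bU)$ is the same under both, and thus
\[
\mathrm{TV}(P_0,P_\tau)\le\eta/2+C\tau\sqrt\Lambda .
\]
Take $\tau=c_0\Lambda^{-1/2}$, with $c_0=c_0(\eta,A,d)\in(0,1/3]$ small enough that this bound is at most $\eta$. Then $\widetilde\I$ contains both $0$ and $\tau$ with $P_0$-probability at least $1-2\alpha-\eta$. The same bound must hold for at least one value of $\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

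We use Mehler's formula. If $\xi,\xi'$ are standard normal and jointly Gaussian with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\E[\mathsf h_j(\xi)\mathsf h_l(\xi')]=\rho^j\ind{j=l}$. Consequently, if $f$ and $g$ are orthogonal to all polynomials of degree at most $k$ in $L^2(\normal(0,1))$, then
\begin{equation}\label{eq:mehler}
|\E f(\xi)g(\xi')|\le|\rho|^{k+1}\|f\|_2\|g\|_2 .
\end{equation}

Rescale the regressors to $D_i^{(r)}=W_i^{(r)}(1,X_i^{(r)}/\delta)^\top$. For $i\in J$, the pair $(m_i/\delta,\nu_i/\delta)$ lies in the compact set $[-A,A]\times[1/A,A]$. So $D_i^{(r)}$ and $H_i^{(r)}$ have uniformly bounded fourth moments.

Suppose $(f_i)_{i\in J}$ is independent of $s_r$ and $\E f_i^2\le1$. By \eqref{eq:mehler} and \eqref{eq:coherence},
\[
\E\Big|\sum_{i\in J}H_i^{(r)}f_i\Big|^2\le C\sum_{i,j\in J}|\rho_{ij}|^{k+1}\le C|J| .
\]
Hence, with probability at least $1-\eta/2$, we have $|S_r|\le C\sigma|J|^{1/2}$ and $\|G_{rr'}\|\le C|J|^{1/2}$ for all $r\ne r'$.

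Since $H_i^{(r)}$ is a projection residual, $\E[H_i^{(r)}D_i^{(r)\top}]=\E[H_i^{(r)}H_i^{(r)\top}]$. For $i\in J$ this matrix is positive definite, because no nontrivial combination of $\ind{x\ge0}$ and $x\ind{x\ge0}$ agrees almost everywhere with a polynomial. By continuity and compactness, its smallest eigenvalue is at least some $\kappa_0=\kappa_0(A,k)>0$. Thus $\lambda_{\min}(\E G_{rr})\ge\kappa_0|J|$.

Apply \eqref{eq:mehler} with $k=0$ to the centered summands of $G_{rr}$. By Jensen's inequality and \eqref{eq:coherence}, each entry of $G_{rr}$ has variance at most
\[
C\sum_{i,j\in J}|\rho_{ij}|\le C|J|^2(A/|J|)^{1/(k+1)}=o(|J|^2).
\]
So for large $|J|$, with probability at least $1-\eta/2$, every $G_{rr}$ has smallest singular value at least $\kappa_0|J|/2$. Lemma~\ref{lem:iv} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\varphi$ be one of $1$, $Y(0)$, $Y(1)$, $Y(0)^2$, $Y(1)^2$. Let $f(u)$ be $\E[\varphi\mid U=u]$ times the density of $U$, so that $f\in L^1\cap L^2$. Let $g_w^\varphi(x)$ be the integral of $f$ over $\{w^\top u=x\}$. Then $g_w^1$ is the density of $w^\top U$, and $\E[\varphi\mid w^\top U=x]=g_w^\varphi(x)/g_w^1(x)$.

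\emph{Step 1: smoothness of projections.} The Fourier transforms satisfy $\widehat{g_w^\varphi}(y)=\hat f(yw)$. In polar coordinates,
\[
\int_{|w|=1}\int_\R|\widehat{g_w^\varphi}(y)|^2\,|y|^{d-1}\,dy\,dw=2\int_{\R^d}|\hat f|^2<\infty .
\]
Since $\hat f$ is also bounded, $g_w^\varphi$ lies in the Sobolev space $H^{(d-1)/2}(\R)$ for almost every $w$. If $d\ge9$, then $(d-1)/2>7/2$, and this space embeds in $C^3$. That proves the last claim of the theorem.

\emph{Step 2: bias.} Fix such a $w$ and write $g=g_w^\varphi$. Let
\[
B_l^\pm(c)=\int K(x)\,g(c\pm2^{-l}x)\,dx-g(c).
\]
The moment conditions on $K$ give $|\int K(x)e^{ixy}dx-1|\le C\min(|y|^{d+1},1)$. For $d\ge2$,
\[
\sum_{l\ge0}2^{l(d-1)}\min\big(|2^{-l}y|^{2d+2},1\big)\le C|y|^{d-1}.
\]
By Plancherel's theorem, $\int\sum_l2^{l(d-1)}B_l^\pm(c)^2\,dc<\infty$. Hence $B_l^\pm(c)=o(2^{-l(d-1)/2})$ for almost every $c$. Almost every $c$ is also a Lebesgue point of $g$.

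\emph{Step 3: the limit.} Fix a $c$ that has both properties for all five choices of $\varphi$, with $g_w^1(c)>0$. Let $\mu_+$ and $\sigma_+^2$ be the conditional mean and variance of $Y(1)$ given $w^\top U=c$. After excluding a further null set of $c$, this variance and its analogue for $Y(0)$ are positive.

The variables $K_i^+(Y_i-\mu_+)$ are IID and bounded. By Step 2 their mean is $o(h_n^{(d+1)/2})$. By the Lebesgue point property their variance is $h_n\{g_w^1(c)\sigma_+^2\int K^2+o(1)\}$. Since $1\le nh_n^d<2^d$, the mean of their sum is $o(\sqrt{nh_n})$. Since $d\ge2$, we have $nh_n\to\infty$, so Lindeberg's condition holds. Chebyshev's inequality gives
\[
\frac{\sum_iK_i^+}{nh_n}\to_p g_w^1(c),\qquad \hat\mu_+\to_p\mu_+,\qquad
\frac{\sum_i(K_i^+)^2(Y_i-\hat\mu_+)^2}{nh_n}\to_p g_w^1(c)\,\sigma_+^2\int K^2 .
\]
The same statements hold to the left of the cutoff. Because $K_i^+K_i^-=0$ almost surely, the two sums are jointly asymptotically normal and uncorrelated in the limit. Slutsky's lemma gives the stated limit, and $\widehat{\rm se}=O_p((nh_n)^{-1/2})$. \qed

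\subsection{Proof of Theorem~\ref{thm:het}}

Since $\psi(x)=(1,x)^\top$ on $[0,1]$, we have $e_1^\top G^{-1}\sum_i\psi(X_i/h)W_i\tau_i=\tau_h$. The estimation error is therefore $e_1^\top G^{-1}S$, where $S=\sum_i\psi(X_i/h)Y_i(0)$. Its absolute value is at most $|G^{-1}e_1|\,|S|$.

Given the population,
\[
\E|S|^2\le A\sum_{i,j}\Gamma_{ij}Y_i(0)Y_j(0)\le V .
\]
By Markov's inequality, $|S|\le\sqrt{V/\alpha}$ with probability at least $1-\alpha$. This proves coverage.

For the length, \eqref{eq:sumGamma} gives $\E V\le CM$. The bound \eqref{eq:gram}, which holds in every dimension, gives $|G^{-1}e_1|\le216/(\kappa M)$ outside an event of probability at most $\pi_\kappa+24/(\kappa M)$. Markov's inequality for $V$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:hub}}

Given $(\xi_0,\dots,\xi_R)$, the vector $\theta^\dagger$ has law $\normal(\theta^*-a\Sigma^{1/2}\xi_0,\Sigma)$. This is within total variation distance $a|\xi_0|/\sqrt{2\pi}$ of $\normal(\theta^*,\Sigma)$. Since $\E|\xi_0|\le\sqrt p$, the joint law of $(\theta^\dagger,\xi_0,\dots,\xi_R)$ is within $a\sqrt{p/(2\pi)}$ of the law under which $\theta^\dagger\sim\normal(\theta^*,\Sigma)$ is independent of the $\xi_r$. The first claim follows because $\theta_r=\theta^\dagger+a\Sigma^{1/2}\xi_r$ for all $r\ge0$. Under the second law, Theorem~\ref{thm:valid} applies conditionally on $\theta^\dagger$, which gives the coverage bound. \qed

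\section{Supporting Lemmas}

\begin{lemma}\label{lem:gauss}
Let $\xi\sim\normal(\mu,\nu^2)$ with $\nu\ge0$. There is $C=C(d)$ such that
\[
|\E\psi(\xi)|\le C\big(1+\sqrt{\mu^2+\nu^2}\big)^{-d-2}.
\]
\end{lemma}

\begin{proof}
Let $\varrho=\sqrt{\mu^2+\nu^2}$. If $\varrho\le2$, the claim holds because $\psi$ is bounded. If $\varrho>2$ and $\nu=0$, the expectation is zero.

Otherwise, let $p$ be the density of $\xi$. Every derivative of the standard normal density decays faster than any power, so
\[
|p^{(d+1)}(x)|\le C\nu^{-d-2}\big(1+(x-\mu)^2/\nu^2\big)^{-(d+2)/2}=C\big(\nu^2+(x-\mu)^2\big)^{-(d+2)/2}.
\]
For $|x|\le1$ we have $\sqrt{\nu^2+(x-\mu)^2}\ge\varrho-1\ge(1+\varrho)/3$. By \eqref{eq:moments}, the integral $\int\psi p$ is unchanged if we subtract from $p$ its Taylor polynomial of degree $d$ at zero. On $[-1,1]$ the remainder is at most $C(1+\varrho)^{-d-2}$.
\end{proof}

\begin{lemma}\label{lem:iv}
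Let Assumption~\ref{as:linear} hold. Suppose that every $G_{rr}$ has smallest singular value at least $m>0$, and that $\|G_{rr'}\|\le m/(2R)$ in operator norm for all $r\ne r'$. Then $\mathbf G$ is invertible and
\[
\len(\I_\alpha)\le\frac{4\sqrt{R+1}}{m}\,\max_r|S_r| .
\]
\end{lemma}

\begin{proof}
The off-diagonal part of $\mathbf G$ is a sum of $R$ matrices, each with at most one nonzero block in every block row and block column. Its norm is therefore at most $m/2$, and so $\|\mathbf G^{-1}\|\le2/m$. By \eqref{eq:error},
\[
\hat q\le|\mathbf G^{-1}\mathbf S|\le(2/m)\sqrt{R+1}\,\max_r|S_r| .
\]
The length of $\I_\alpha$ is $2\hat q$.
\end{proof}

\end{document}
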